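# Gyroscopic Covariance Tracking: Oblique Spin Lowers the Critical Spectral Gap

Claude

*Autonomous unpublished manuscript*

| Angular velocity of the target | Aligned spin allowed | Oblique spins only |
|---|---|---|
| Variation $v$ per frame, speed $\omega\in[\sqrt v,1]$ | $\Delta\gg v^{1/4}$ | $\Delta\gg (v/\omega)^{1/2}$ |
| $C^k$ on time scale $1/\varepsilon$, speed of order one | $\Delta\gg \varepsilon^{k/(2k+2)}$ | $\Delta\gg \varepsilon^{k/2}$ |

**Table 1. Spectral gap necessary and sufficient for vanishing long-run tracking risk** (Corollary 1). Dimension and batch size are fixed, and the gap closes as in Assumption 1. The last entry also requires spins with distinct eigenvalues.

## Abstract

How small can the spectral gap $\Delta$ of a rotating covariance matrix be before its eigenvectors can no longer be tracked? We show that the answer depends polynomially on how the target spins. We use the Wishart model of the K-GMRF tracker in fixed dimension $d\ge3$, with a known spectrum that approaches a degenerate, non-scalar limit along a line. A body-frame spin is *oblique* if only scalar matrices commute with both it and the limiting spectrum. Almost every spin is oblique. For compact sets of oblique spins with nonempty interior, we determine the long-run minimax risk of causal tracking up to constants, jointly in the gap, the batch size $m$, the speed $\omega\le1$ and the velocity variation $v\le\omega^2$ per frame. For fixed $m$ and $\omega$ it is of order
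$$v^{2/5}+\min\{1,(v/\Delta^2)^{2/3}\}.$$
If the spin may commute with a rotation inside a degenerate eigenspace, the order is $\min\{1,(v/\Delta^4)^{2/5}\}$. The critical gap thus falls from $v^{1/4}$ to $v^{1/2}$. For $C^k$ oblique spins with distinct eigenvalues, varying on time scale $1/\varepsilon$, it is $\varepsilon^{k/2}$. Our trackers are not computationally efficient.

## 1. Introduction

Li [1] studies a covariance matrix that rotates with unknown angular velocity and is observed through $m$ Gaussian samples per frame. The risk bound stated there for the K-GMRF filter has leading terms proportional to $1/(m\Delta_{\rm wh}^2)$ and $V_\Omega/T$. Here $\Delta_{\rm wh}$ is a whitened spectral gap and $V_\Omega$ is the total variation of the angular velocity over $T$ frames. That paper places a phase transition at $\Delta_{\rm wh}\to0$, and its Corollary 1 says that noncommutativity of $\mathfrak{so}(d)$ alters only the constants.

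We locate the transition for the best causal tracker and find that noncommutativity changes its exponent.

The reason is gyroscopic. When two eigenvalues nearly coincide, a turn $\psi(t)$ inside their common plane is hard to see. If the turn commutes with the spin, it costs $|\ddot\psi|$ of the variation budget per frame, so a steady drift is free. Otherwise the spin carries the plane around, and the turn has a further cost of order $\omega|\dot\psi|$. A fast target therefore cannot hide much motion. The difficulty is to exploit this without knowing the spin.

**Contributions.** Under Assumptions 1 and 2, we prove the following.

- **The minimax risk under oblique spin.** For $v\le\omega^2\le1$ and long horizons, Theorem 1 gives bounds that match in $(m,\Delta,\omega,v)$ without logarithmic factors. The gap contributes at most order $(v/(m\omega\Delta^2))^{2/3}$, which decreases with speed.
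- **An arbitrarily large gain in the exponent.** For $C^k$ oblique spins with distinct eigenvalues and fixed $m$, the critical gap is $\varepsilon^{k/2}$. In the commuting case it exceeds $\varepsilon^{1/2}$ for every $k$ (Theorem 2).
- **A tracker attaining these rates.** It expands the target in noncommutative products of its own past, and the coefficients of this expansion vary slowly. One sample per frame suffices.

**Positioning.** The optimality statement in [1, Theorem 6] concerns fixed-gain filters. Our trackers lie outside that class, and our lower bounds apply to every tracker. We use the model of [1] and none of its theorems.

## 2. Related Work

**Streaming PCA under drift.** Bienstock, Jeong, Shukla and Yun [2] give minimax bounds for a spiked covariance with bounded drift per step. Their squared error floor is the $2/3$ power of angular noise times angular speed. Its analogue here is $(\omega/(m\Delta^2))^{2/3}$, which grows with speed. Theorem 1 replaces $\omega$ by $v/\omega$ in this expression.

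**Trend filtering.** The rate $s^{4/5}v^{2/5}$, for noise variance $s$ and slope variation $v$ per step, is classical in scalar regression [3]. Online versions appear in [4, 5]. Our commuting rates have the familiar scalar form and serve as the benchmark. Their proofs adapt dyadic approximation [6], sequential aggregation [7, 8] and Assouad's method [9]. The contribution of this paper is the oblique case.

**Adiabatic invariance.** A slowly varying generator nearly transports its own eigenspaces [10], and iteration improves the approximation to any order [11]. Lemma 7 is this classical construction. Li and Song [12] invoke it as an analogy for reducing the lag of online estimators. We use it to lower a statistical threshold. Averaging against a moving reference is also an old idea, familiar from lock-in detection.

## 3. Gyroscopic Covariance Tracking

### 3.1. Geometric Setup and Observation Model

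Norms are Euclidean or Frobenius unless marked, and $\mathrm{Ad}_QX=QXQ^\top$.

**Assumption 1 (Closing Gap).** Fix $d\ge3$, $\sigma^2>0$ and diagonal matrices $\Lambda_0\succ0$ and $\Lambda_1$. The matrix $\Lambda_0$ is not scalar but has a repeated entry. Whenever two diagonal entries of $\Lambda_0$ agree, the corresponding entries of $\Lambda_1$ differ. The spectrum is
$$\Lambda=\Lambda_0+\Delta\Lambda_1,\qquad 0<\Delta\le\Delta_0,$$
where $\Delta_0\le1$ is a sufficiently small constant.

The whitened gap of [1] is then of order $\Delta$. Put
$$D=\Lambda+\sigma^2I,\qquad D_0=\Lambda_0+\sigma^2I,\qquad \nu=\frac1{m\Delta^2}.$$

**Assumption 2 (Wishart Frames).** The target is $M_t=\mathrm{Ad}_{Q_t}\Lambda$ for an unknown deterministic path $Q_t\in SO(d)$. Frame $t$ is $C_t=\frac1m\sum_{j\le m}x_{t,j}x_{t,j}^\top$, where the $x_{t,j}\sim N(0,S_t)$ are independent and $S_t=\mathrm{Ad}_{Q_t}D$.

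**Definition 1 (Oblique and Aligned Spins).** A matrix $A\in\mathfrak{so}(d)$ is *oblique* if only scalar matrices commute with both $A$ and $\Lambda_0$. It is *aligned* if some nonzero $X\in\mathfrak{so}(d)$ commutes with both.

**Definition 2 (Target Classes).** Fix a compact set $K\subset\{A\in\mathfrak{so}(d):\|A\|_{\rm op}\le1\}$ with nonempty interior.

- The class $\mathcal P(\omega,v)$ consists of the paths $Q_{t+1}=e^{\Omega_t}Q_t$ with
$$A_t:=Q_t^\top\Omega_tQ_t\in\omega K,\qquad V_\Omega:=\sum_{t<T}\|\Omega_{t+1}-\Omega_t\|\le vT.$$
- The class $\mathcal P_k(\varepsilon)$ consists of the samples $Q_t=Q(t)$ of solutions of $\dot Q=\Omega Q$ with $\Omega\in C^k(\mathbb R)$ and
$$A(t):=Q^\top\Omega Q\in K,\qquad \|\Omega^{(j)}(t)\|\le\varepsilon^j\quad(1\le j\le k).$$

In the first class $Q_{t+1}=Q_te^{A_t}$ and $A_t=Q_{t+1}^\top\Omega_tQ_{t+1}$. Hence $\|A_{t+1}-A_t\|=\|\Omega_{t+1}-\Omega_t\|$.

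**Definition 3 (Minimax Risk).** A tracker knows the model parameters and the class. It computes $\hat M_t$ on the orbit of $\Lambda$ from $C_1,\dots,C_t$. With $d_{\mathcal O}(M,M')=\min\{\|\xi\|:\xi\in\mathfrak{so}(d),\ M'=\mathrm{Ad}_{e^\xi}M\}$, set
$$\mathcal R_T^*=\inf_{\text{trackers}}\ \sup_{\text{paths}}\ \frac1T\sum_{t\le T}\mathbb E\,d_{\mathcal O}(\hat M_t,M_t)^2 .$$

**Conventions.** Constants, including $\Delta_0$ and those implied by $\lesssim$, $\asymp$, $O(\cdot)$ and "bounded", depend only on $(d,\Lambda_0,\Lambda_1,\sigma^2,K)$. For $\mathcal P_k$ they may also depend on $k$ and $m$. We write
$$\operatorname{av}(a_t)=\limsup_{T\to\infty}\ \sup_{\text{paths}}\ \frac1T\sum_{t\le T}\mathbb E\,a_t .$$
Initial frames at which a lagged quantity is undefined do not affect this average and are skipped.

**Lemma 1 (Genericity).** *The oblique spins form an open set of full measure in $\mathfrak{so}(d)$.*

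*Proof.* See Appendix A.1. ∎

### 3.2. Amplify–Demodulate–Rebuild Tracker

Because the spectrum is known, polynomials in $S_t$ have unbiased estimates from a single sample. For example, $\frac12(\|x\|^2-\operatorname{tr}D)xx^\top$ has mean $S_t^2$. This lets us exchange a small gap for a large variance.

**Lemma 2 (Gap Amplification).** *There are a bounded diagonal matrix $G$ with $|G_{ii}-G_{jj}|\gtrsim1$ for $i\ne j$, and a matrix-valued function $z$, such that*
$$\mathbb E\,z(x_{t,j})=Y_t:=\mathrm{Ad}_{Q_t}G,\qquad \mathbb E\|z(x_{t,j})\|^2\lesssim\Delta^{-2}.$$
*Any estimate $\hat Y_t$ computed from the samples up to frame $t$ yields a tracker with $\mathbb E\,d_{\mathcal O}(\hat M_t,M_t)^2\lesssim\mathbb E\|\hat Y_t-Y_t\|^2$.*

*Proof.* See Appendix A.2. ∎

The scalar benchmark rates are
$$\Phi(s)=\min\{1,\ s,\ s^{4/5}v^{2/5}\},\qquad \Phi_k(s)=\min\{1,\ (s^{k+1}\varepsilon^k)^{2/(2k+3)}\}.$$

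**Lemma 3 (Baseline Estimates).** *Let $(\Gamma,s)$ be $(D,1/m)$ or $(G,\nu)$, and let $\omega,\varepsilon\le1$. For every $K$, the sequence $\mathrm{Ad}_{Q_t}\Gamma$ has a bounded causal estimate with $\operatorname{av}\|\mathrm{error}\|^2\lesssim\Phi(s)$ over $\mathcal P(\omega,v)$. Over $\mathcal P_k(\varepsilon)$ the same holds with $\Phi_k(s)$.*

*Proof.* See Appendix B.2. ∎

Let $n=d^2$. For a tuple $\mathbf X$ of $d\times d$ matrices, list all words of length at most $n$ in its entries, including the empty word $I$. Let $W(\mathbf X)$ send a coefficient vector to the corresponding linear combination of these products. For a constant $\kappa>0$, define the regularized inverse
$$\Psi(\mathbf X)=W^*g(WW^*),\qquad g(y)=1/\max\{y,\kappa\}.$$
A Lipschitz scalar function acts as a Frobenius-Lipschitz map on symmetric matrices. So $W$ and $\Psi$ are bounded and Lipschitz on bounded sets. Also $W\Psi=\mathrm{id}$ whenever $WW^*\succeq\kappa$, and
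$$W(\mathrm{Ad}_Q\mathbf X)=\mathrm{Ad}_QW(\mathbf X),\qquad \Psi(\mathrm{Ad}_Q\mathbf X)\,\mathrm{Ad}_Q=\Psi(\mathbf X).\tag{1}$$

**Lemma 4 (The Past Spans All Matrices).** *If $A$ is oblique, then $W(D_0,A)$ maps onto $\mathbb R^{d\times d}$. If also $\|A\|_{\rm op}\le1$, so does $W(\mathbf X(A))$, where $\mathbf X(A)=(e^{-\ell A}D_0e^{\ell A})_{\ell=1}^n$.*

*Proof.* See Appendix A.3. ∎

**Lemma 5 (Demodulation).** *Let $\Psi_t$ be bounded deterministic linear maps into a fixed Euclidean space, with bounded estimates $\hat\Psi_t$ computed before frame $t$. Suppose that, for every path in the class, $\theta_t=\Psi_tY_t$ is uniformly within $\zeta$ of a bounded sequence with total variation $\lesssim uT$, where $u>0$. Then there is a bounded causal estimate with*
$$\operatorname{av}\|\hat\theta_t-\theta_t\|^2\lesssim\operatorname{av}\|\hat\Psi_t-\Psi_t\|^2+\zeta^2+(\nu u)^{2/3}.$$

*Proof.* See Appendix B.3. ∎

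The error of the reference $\hat\Psi_t$ enters with no factor $1/\Delta$. This is why we amplify before demodulating.

**Algorithm 1 (Tracker for $\mathcal P(\omega,v)$).** Let $L=\lfloor1/\omega\rfloor$. At frame $t$:

1. **Reference.** Form $\hat{\mathbf S}_t=(\hat S_{t-L},\dots,\hat S_{t-nL})$ from the estimates of Lemma 3. Set $\hat W_t=W(\hat{\mathbf S}_t)$ and $\hat\Psi_t=\Psi(\hat{\mathbf S}_t)$.
2. **Amplify.** Compute each $z(x_{t,j})$. Let $\bar Y_t$ be the mean of $z$ over the last $\lceil(\nu/\omega^2)^{1/3}\rceil$ frames, projected onto the ball of radius $\|G\|$.
3. **Demodulate.** Obtain $\hat\theta_t$ from the vectors $\hat\Psi_tz(x_{t,j})$ by Lemma 5, with $u=Lv$.
4. **Rebuild.** Set $\hat Y_t=\hat W_t\hat\theta_t+(\mathrm{id}-\hat W_t\hat\Psi_t)\bar Y_t$ and convert it to $\hat M_t$ by Lemma 2.

### 3.3. Minimax Risk under Bounded Variation

**Theorem 1 (Gyroscopic Tracking Risk).** *Under Assumptions 1 and 2, let $m\ge1$, $0<\omega\le1$ and $0<v\le\omega^2$. Over $\mathcal P(\omega,v)$, the following hold once $T$ exceeds a threshold that may depend on all the parameters.*

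*(a) If every spin in $K$ is oblique, then*
$$\boxed{\ \mathcal R_T^*\ \asymp\ \underbrace{\Phi(1/m)}_{\text{gap-free}}+\underbrace{\min\Big\{\Phi(\nu),\ \Big(\frac{v}{m\,\omega\,\Delta^2}\Big)^{2/3}\Big\}}_{\text{hidden rotation}}\ }$$

*(b) If $K$ has an aligned interior point, then $\mathcal R_T^*\asymp\Phi(\nu)$.*

*Proof.* By (1), the coefficients estimated in Algorithm 1 depend only on recent body-frame spins, and they vary by $O(v/\omega)$ per frame on average. Appendix C derives the upper bounds from this. Appendix E gives the lower bounds. ∎

### 3.4. Smooth Spin and the Phase Transition

**Theorem 2 (Adiabatic Tracking Risk).** *Under Assumptions 1 and 2, fix integers $k,m\ge1$. Over $\mathcal P_k(\varepsilon)$, the following hold for $\varepsilon$ below a constant and all sufficiently large $T$.*

*(a) If every spin in $K$ is oblique and has $d$ distinct complex eigenvalues, then*
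$$\boxed{\ \mathcal R_T^*\asymp\varepsilon^{2k/(2k+3)}+\min\{1,(\varepsilon^k/\Delta^2)^{2/3}\}\ }$$

*(b) If $K$ has an aligned interior point, then $\mathcal R_T^*\asymp\min\{1,(\varepsilon^k/\Delta^{2k+2})^{2/(2k+3)}\}$.*

*Proof.* For (a) we use the eigenspaces of $\Omega$ as the reference. In the body frame they stay within $O(\varepsilon)$ of a path of speed $O(\varepsilon^k)$. See Appendices D and E. ∎

**Corollary 1 (Critical Gap).** *Fix $m$ and let $T\to\infty$ first. In each of the four cases of Theorems 1 and 2, the risk tends to zero as $v\to0$ or $\varepsilon\to0$ if and only if the condition in Table 1 holds.*

*Proof.* In Theorem 1, $\Phi(1/m)\to0$, while $\Phi(\nu)\to0$ exactly when $\nu\sqrt v\to0$. Since $\nu v/\omega\le\nu\sqrt v$, the minimum in (a) tends to zero exactly when $\nu v/\omega\to0$. The smooth cases are immediate. ∎

## 4. An Example in Three Dimensions

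Take $\Lambda=\operatorname{diag}(2+\Delta,2,1)$ and $m=\omega=1$. The matrices commuting with a nonzero $A\in\mathfrak{so}(3)$ are spanned by $I,A,A^2$. Thus $A$ is oblique unless its axis is parallel or perpendicular to $e_3$, and it is aligned when the axis is parallel.

Let $K_{\rm tilt}$ contain the spins of speed in $[\frac12,1]$ whose axes make an angle between $1^\circ$ and $89^\circ$ with $e_3$. This set is invariant under rotations about $e_3$, so it favors no direction in the nearly degenerate plane. Let $K_{\rm cone}$ also allow the angles below $1^\circ$. Theorem 1 gives these orders of risk.

| Gap $\Delta$ | $K_{\rm cone}$ | $K_{\rm tilt}$ |
|---|---|---|
| small constant | $v^{2/5}$ | $v^{2/5}$ |
| $v^{1/5}$ | $v^{2/25}$ | $v^{2/5}$ |
| $v^{1/4}$ | $1$ | $v^{1/3}$ |
| $v^{1/2}$ | $1$ | $1$ |

On $K_{\rm tilt}$, shrinking the gap to $v^{1/5}$ leaves the rate unchanged.

## 5. Conclusion

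The smallest gap at which a rotating covariance can be tracked depends on whether its spin commutes with the poorly resolved rotations. Oblique spin lowers this threshold polynomially, and our lower bounds show that no tracker can lower it further.

**Limitations.** The trackers aggregate over very large families of paths and know the class parameters. We treat fixed dimension, long horizons and a single scale of small gaps. The constants are not uniform as $K$ approaches an aligned spin. We do not determine the risk at spins that are neither oblique nor aligned, which form a null set.

**Future work.** Natural next steps are a recursive filter with the same rates and an extension to gaps on several scales.

## A. Geometry and Algebra

### A.1. Proof of Lemma 1 (Genericity)

A spin $A$ is oblique exactly when $X\mapsto([X,A],[X,\Lambda_0])$ has the largest possible rank, $d^2-1$. The minors of this map are polynomials in $A$, so one example suffices.

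Take $A$ with distinct eigenvalues and a unitary eigenbasis $(u_a)$. For $a\ne b$, consider the analytic function $U\mapsto u_a^*(\mathrm{Ad}_U\Lambda_0)u_b$ on $SO(d)$. The traceless symmetric matrices form an irreducible representation, so $I$ and the conjugates of $\Lambda_0$ span all symmetric matrices. If the function vanished identically, the rank-one matrix $u_bu_a^*$ would therefore be antisymmetric. This is impossible, since antisymmetric matrices have even rank.

Hence some $U$ makes all these functions nonzero. A matrix commuting with $A$ is diagonal in the basis $(u_a)$. If it also commutes with $\mathrm{Ad}_U\Lambda_0$, its diagonal entries agree. So $U^\top AU$ is oblique. ∎

### A.2. Proof of Lemma 2 (Gap Amplification)

**Step 1: Separate the spectrum.** Let $p$ be the monic polynomial whose roots, all simple, are the distinct entries of $D_0$. Put $G=D+b\,p(D)/\Delta$. Then
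$$G=D_0+b\,p'(D_0)\Lambda_1+O(\Delta).$$
A small constant $b>0$ keeps different entries of $D_0$ apart. Equal entries are split, because $p'$ is nonzero at each root and the entries of $\Lambda_1$ differ. So $G$ has the required separation for small $\Delta_0$.

**Step 2: Estimate without bias.** For $x\sim N(0,S)$ with $S=\mathrm{Ad}_QD$, let $U_j=\mathbb E[\|x\|^{2j}xx^\top]$. Gaussian integration by parts gives
$$U_0=S,\qquad U_j=(\mathbb E\|x\|^{2j})S+2jSU_{j-1}.$$
Thus $U_j$ is a polynomial in $S$ of degree $j+1$ with leading coefficient $2^jj!$. Its coefficients are bounded and independent of $Q$. By triangularity, $p(S)=c_{-1}I+\sum_{j<\deg p}c_jU_j$ with known bounded coefficients. Take
$$z(x)=xx^\top+\frac b\Delta\Big(c_{-1}I+\sum_{j=0}^{\deg p-1}c_j\|x\|^{2j}xx^\top\Big).$$
Its mean is $\mathrm{Ad}_QG$ and its second moment is $O(\Delta^{-2})$.

**Step 3: Compare distances.** We claim that
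$$d_{\mathcal O}(\mathrm{Ad}_Q\Lambda,\mathrm{Ad}_{Q'}\Lambda)\asymp\|\mathrm{Ad}_QG-\mathrm{Ad}_{Q'}G\|.\tag{2}$$
The bound $\gtrsim$ holds because $G$ is bounded and has the same stabilizer as $\Lambda$. For the converse, let $U=Q^\top Q'$ and let $E$ be a diagonal sign matrix with $E_{ii}U_{ii}\ge0$. Then
$$\|[G,U]\|^2\gtrsim\sum_{i\ne j}U_{ij}^2\ge\sum_i(1-|U_{ii}|)=\tfrac12\|U-E\|^2.$$
If $\|U-E\|<1$, then $UE$ has a skew logarithm of norm $\lesssim\|U-E\|$. Otherwise we use the bounded diameter of the orbit.

**Step 4: Return to the frames.** The statistic $(C_1,\dots,C_t)$ is sufficient. So $\mathbb E[\hat Y_t\mid C_1,\dots,C_t]$ is an estimator, and its mean squared error is no larger. Replace it by a nearest point $\mathrm{Ad}_{\hat Q}G$ on the orbit of $G$, which at most doubles the error. Output $\mathrm{Ad}_{\hat Q}\Lambda$ and apply (2). ∎

### A.3. Proof of Lemma 4 (The Past Spans All Matrices)

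The span of words of length at most $\ell$ grows strictly with $\ell$ until it equals the generated algebra. Hence the range of $W$ is that algebra. By the double commutant theorem, a unital real matrix algebra closed under transposition is all of $\mathbb R^{d\times d}$ if only scalars commute with it. This proves the first claim.

For the second, let $\mathcal U$ be the linear span of the entries of $\mathbf X(A)$, and let $\mathcal B$ be its commutant. By Cayley–Hamilton, $\mathcal U$ is invariant under the invertible map $e^{-\mathrm{ad}A}$, so it contains $D_0$. The exponential is injective on the spectrum of the skew-adjoint map $\mathrm{ad}A$, which lies in $i[-2,2]$. Hence $\mathrm{ad}A$ is a polynomial in $e^{-\mathrm{ad}A}$ and preserves $\mathcal U$. By the Jacobi identity it also preserves $\mathcal B$.

The algebra $\mathcal B$ is closed under transposition. So the orthogonal projection $\Pi$ onto $\mathcal B$ commutes with left and right multiplication by elements of $\mathcal B$. For $X\in\mathcal B$, this gives
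$$[A,X]=\Pi[A,X]=[\Pi A,X].$$
Taking $X=\Pi A$ shows that $\Pi A$ commutes with $A$. It also commutes with $D_0$, so it is scalar. The display now says that every $X\in\mathcal B$ commutes with $A$. Hence $\mathcal B$ consists of scalars. ∎

## B. Statistical Tools

### B.1. Aggregation with Finite Variance

The next lemma is a standard type of oracle inequality [7, 8]. Its polynomial weights follow an idea of Catoni [13].

**Lemma 6 (Aggregation).** *Suppose that frame $t$ supplies $m$ vectors which, given the earlier frames, are independent with a common bounded mean $\mu_t$ and total variance $\lesssim ms$ each. Assume $ms\ge1$. Take a countable family of uniformly bounded deterministic sequences $f$, with positive weights $\pi(f)$ of sum at most one. There is a bounded causal estimate such that, for every $f$,*
$$\sum_t\mathbb E\|\hat\mu_t-\mu_t\|^2\le3\sum_t\mathbb E\|f_t-\mu_t\|^2+O\Big(s\log\frac1{\pi(f)}\Big).$$

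*Proof.* Process the $mT$ vectors one at a time, starting from the normalized weights $w\propto\pi$. Before seeing a vector $y$ of frame $t$, predict $q=\sum_fw(f)f_t$. Then multiply $w(f)$ by $1+r_f+r_f^2$ and renormalize, where
$$r_f=\tfrac\eta2\big(\|y-q\|^2-\|y-f_t\|^2\big)=\eta\big\langle y-\tfrac12(f_t+q),\,f_t-q\big\rangle .$$
Write $\mathbb E'$ for expectation given all earlier vectors. If $\eta$ is a small constant times $1/(ms)$, then $\mathbb E'r_f^2\le\frac\eta4\|f_t-q\|^2$. Also
$$\sum_fw(f)r_f=-\tfrac\eta2\sum_fw(f)\|f_t-q\|^2.$$
So the normalizer has conditional mean at most one, and its expected logarithm is nonpositive.

The final weight of $f$ is at most one, and $\log(1+r+r^2)\ge r-r^2/2$ for all real $r$. Summing over all steps gives
$$\sum\mathbb E(r_f-r_f^2/2)\le\log(1/\pi(f)).$$
Put $a=\|q-\mu_t\|^2$ and $b=\|f_t-\mu_t\|^2$. Then $\mathbb E'r_f=\frac\eta2(a-b)$ and $\mathbb E'r_f^2/2\le\frac\eta4(a+b)$. Therefore
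$$\sum\mathbb Ea\le3\sum\mathbb Eb+(4/\eta)\log(1/\pi(f)).$$
Let $\hat\mu_t$ be the mean of the $m$ predictions in frame $t$. Divide by $m$ and use convexity. ∎

### B.2. Proof of Lemma 3 (Baseline Estimates)

Apply Lemma 6 to the observations $xx^\top$ or $z(x)$. We construct a prefix code for approximate paths $\bar Q$. The sequence $f_t=\mathrm{Ad}_{\bar Q_t}\Gamma$ receives weight $2^{-\text{code length}}$.

*Rounding at accuracy $\delta$* means choosing a nearest point in a fixed maximal $\delta$-separated subset of $SO(d)$ or $\mathfrak{so}(d)$. List this subset by distance from a prediction known to the decoder. A point at distance $\rho$ has rank at most $(1+2\rho/\delta)^{d^2}$, so it can be encoded in $O(\log(2+\rho/\delta))$ bits.

**Step 1: Partition a path in $\mathcal P(\omega,v)$.** The zero estimate has error $O(1)$. The mean of the current frame, projected onto a bounded ball, has error $O(s)$. It remains to attain $s^{4/5}v^{2/5}$ when $s>v^2$.

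Choose a power of two with $h_0\le(s/v^2)^{1/5}<2h_0$. Cover $[1,T]$ by blocks of length $h_0$, extending the path at constant velocity. Put $\operatorname{var}(I)=\sum_{t\in I}\|A_{t+1}-A_t\|$. Halve an interval $I$ as long as $|I|>1$ and $\operatorname{var}(I)>\sqrt s\,|I|^{-3/2}$.

Let $n_j$ count the final intervals of length $2^{-j}h_0$. Then $n_0\le T/h_0+1$. For $j\ge1$, their parents are disjoint and were halved, so
$$n_j\le2vT(2^{1-j}h_0)^{3/2}/\sqrt s\lesssim2^{-3j/2}T/h_0 .\tag{3}$$

**Step 2: Approximate.** On a final interval $[a,a+h)$, put $\delta=\sqrt{s/h}$. Round $Q_a$ to $\bar Q$ at accuracy $\delta$, and $A_a$ to $\bar A$ at accuracy $\delta/h$. On this interval $\|A_t-A_a\|\le\delta/h$, trivially so if $h=1$. Since $\|e^A-e^{A'}\|\le\|A-A'\|$ for skew matrices,
$$\|Q_t-\bar Qe^{(t-a)\bar A}\|\le3\delta\qquad(a\le t\le a+h).$$
Each interval thus contributes $O(s)$ to the total squared error.

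**Step 3: Encode.** Encode each depth $j$ in unary. Predict $(\bar Q,\bar A)$ by continuing the approximation from the preceding interval $I'$, of depth $j'$. In units of the current accuracies, both prediction errors are
$$\lesssim2^{3j'/2}\big(1+\operatorname{var}(I')/\sqrt s\big).$$
The variation term is needed only when $|I'|=1$. The first interval has a cost independent of $T$. By (3), the rest of the code has length
$$\lesssim\sum_j(1+j)n_j+vT/\sqrt s\lesssim T/h_0+1.$$
Lemma 6 now gives long-run average error $\lesssim s/h_0\asymp s^{4/5}v^{2/5}$.

**Step 4: Smooth paths.** Here $s\gtrsim1$, and we may assume $s^{k+1}\varepsilon^k\le1$. Put
$$h=\lceil(s/\varepsilon^{2k})^{1/(2k+3)}\rceil,\qquad\delta=\varepsilon^kh^{k+1}.$$
At the start of each block of length $h$, round $Q$ at accuracy $\delta$, and round $\Omega^{(j)}$ at accuracy $\delta h^{-j-1}$ for $0\le j<k$.

The Taylor polynomial $P$ with these rounded derivatives satisfies $\|P^{(j)}-\Omega^{(j)}\|\lesssim\delta h^{-j-1}$ on the closed block. The solution of $\dot{\bar Q}=P\bar Q$ stays within $O(\delta)$ of $Q$, because $\|\frac d{dt}(Q^\top\bar Q)\|=\|P-\Omega\|$. Each block after the first therefore costs $O(1)$ bits. Lemma 6 gives error $\lesssim\delta^2+s/h\asymp\Phi_k(s)$. ∎

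### B.3. Proof of Lemma 5 (Demodulation)

Given the earlier frames, the vectors $\hat\Psi_tz(x_{t,j})$ are independent, with variance $\lesssim m\nu$ and mean
$$\mu_t=\hat\Psi_tY_t=\theta_t+O(\|\hat\Psi_t-\Psi_t\|).$$

We use the following entropy bound [14, Theorem 2.7.5]. For every probability measure $P$ on $\mathbb R$, the monotone functions with values in $[0,1]$ have a $\delta$-net in $L^2(P)$ of log-cardinality at most $C/\delta$, where $C$ is universal.

Each coordinate of a bounded sequence with variation $\lesssim uT$ is a difference of two monotone sequences of size $\lesssim1+uT$. Such sequences therefore have a root-mean-square $\delta$-net of log-cardinality $\lesssim(1+uT)/\delta$. Clipping makes its elements bounded. Lemma 6 with uniform weights gives
$$\operatorname{av}\|\hat\theta_t-\theta_t\|^2\lesssim\operatorname{av}\|\hat\Psi_t-\Psi_t\|^2+\zeta^2+\delta^2+\nu u/\delta .$$
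Take $\delta=(\nu u)^{1/3}$. ∎

## C. Upper Bounds in Theorem 1 (Gyroscopic Tracking Risk)

Lemmas 2 and 3 give risk $\lesssim\Phi(\nu)$ for every $K$, which covers (b). For (a), it remains to bound the risk of Algorithm 1 by a multiple of $\Phi(1/m)+(\nu v/\omega)^{2/3}$.

Since $L\omega\in[\frac12,1]$, each $LA_t$ lies in the compact oblique set $[\frac12,1]K$. By Lemma 4, we can choose $\kappa$ so that $WW^*\succeq2\kappa$ at $\mathbf X(A)$ for every $A$ in this set.

Put $\mathbf S_t=(S_{t-\ell L})_{\ell=1}^n$, $W_t=W(\mathbf S_t)$ and $\Psi_t=\Psi(\mathbf S_t)$. By Lemma 3, the error $e_t=\|\hat{\mathbf S}_t-\mathbf S_t\|$ satisfies $\operatorname{av}(e_t^2)\lesssim\Phi(1/m)$.

**Step 1: The coefficients vary slowly.** Define
$$R_{t,\ell}=Q_{t-\ell L}^\top Q_t=e^{A_{t-\ell L}}\cdots e^{A_{t-1}},\qquad\rho_t=\sum_{r=t-nL}^{t-1}\|A_{r+1}-A_r\|.$$
Then $\sum_t\rho_t\le nLvT$. By (1),
$$\theta_t:=\Psi_tY_t=\Psi\big((R_{t,\ell}^\top DR_{t,\ell})_{\ell=1}^n\big)G.$$
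Comparing products factor by factor gives $\|R_{t+1,\ell}-R_{t,\ell}\|\le\rho_t$. So $\theta$ has total variation $\lesssim LvT$. Lemma 5 yields
$$\operatorname{av}\|\hat\theta_t-\theta_t\|^2\lesssim\Phi(1/m)+(\nu v/\omega)^{2/3}.\tag{4}$$

**Step 2: Count the degenerate references.** The same comparison gives $\|R_{t,\ell}-e^{\ell LA_t}\|\le nL\rho_t$. Hence $\mathrm{Ad}_{Q_t^\top}\mathbf S_t$ is within $O(L\rho_t+\Delta)$ of $\mathbf X(LA_t)$.

Call $t$ *bad* if $W_t\Psi_t\ne\mathrm{id}$. For small $\Delta_0$, a bad time has $L\rho_t\gtrsim1$. The bad times form a deterministic set, and their fraction is $\lesssim L^2v\le v/\omega^2$.

**Step 3: Control the bad times.** We have $\|Y_{t+1}-Y_t\|\lesssim\omega$. With $H=\lceil(\nu/\omega^2)^{1/3}\rceil$, this gives
$$\mathbb E\|\bar Y_t-Y_t\|^2\lesssim\omega^2(H-1)^2+\nu/H\lesssim(\nu\omega)^{2/3}.$$
Since $v\le\omega^2$,
$$\operatorname{av}\big(\mathbf 1_{t\text{ bad}}\|\bar Y_t-Y_t\|^2\big)\lesssim\frac v{\omega^2}(\nu\omega)^{2/3}\le(\nu v/\omega)^{2/3}.\tag{5}$$

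**Step 4: Rebuild.** Because $\hat\theta_t$ and $\bar Y_t$ are bounded,
$$\hat Y_t-Y_t=W_t(\hat\theta_t-\theta_t)+(\mathrm{id}-W_t\Psi_t)(\bar Y_t-Y_t)+O(e_t).$$
Combine (4), (5) and Lemma 2. ∎

## D. Upper Bounds in Theorem 2 (Adiabatic Tracking Risk)

Lemmas 2 and 3 cover (b). For (a), let $\mathcal K$ be the compact set of all $SO(d)$-conjugates of elements of $K$.

Suppose $B\in\mathfrak{so}(d)$ has eigenvalues $ib_1,\dots,ib_d$ with $b_1<\dots<b_d$, and spectral projectors $P_a$. Define
$$J(B)=\sum_ai\Big(a-\frac{d+1}2\Big)P_a.$$
This matrix is real and skew, since $\overline{P_a}=P_{d+1-a}$. It has the same commutant as $B$. The map $J$ is smooth and commutes with conjugation.

### D.1. The Adiabatic Invariant

**Lemma 7 (after [10, 11]).** *For small $\varepsilon$, the path $J(A(t))$ is uniformly within $O(\varepsilon)$ of a bounded path with derivative $O(\varepsilon^k)$.*

*Proof.* Work in $\mathfrak{so}(d)$. For $B$ with distinct eigenvalues, let $\chi(B)F$ be the unique $Z\in\operatorname{im}(\mathrm{ad}B)$ such that $F-[Z,B]$ commutes with $B$. The operator $\chi(B)$ is smooth in $B$ because $\mathrm{ad}B$ has constant rank. Small perturbations commuting with $B$ do not change $J(B)$. Along any curve, therefore,
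$$\tfrac d{dt}J(B)=[\chi(B)\dot B,J(B)].\tag{6}$$

Put $\|F\|_r=\max_{j\le r}\varepsilon^{-j}\sup_t\|F^{(j)}(t)\|$. Consider curves $B,B'$ in a small compact neighborhood of $\mathcal K$, with bounded $\|\cdot\|_r$ and $r\ge1$. The chain and product rules give
$$\|\chi(B)\dot B\|_{r-1}\lesssim\varepsilon,\qquad\|\chi(B)\dot B-\chi(B')\dot B'\|_{r-1}\lesssim\varepsilon\|B-B'\|_r .$$
Set $B_0=\Omega$ and $B_{j+1}=\Omega-\chi(B_j)\dot B_j$. Since $\|\Omega\|_k\lesssim1$, induction gives
$$\|B_{j+1}-B_j\|_{k-1-j}\lesssim\varepsilon^{j+1}\qquad(0\le j<k).$$
For small $\varepsilon$, these bounds also keep the curves in the neighborhood.

Let $N=J(B_{k-1})=J(\Omega)+O(\varepsilon)$. By (6), $\dot N=[\Omega-B_k,N]$. As $[B_{k-1},N]=0$,
$$\tfrac d{dt}(Q^\top NQ)=Q^\top(\dot N-[\Omega,N])Q=Q^\top[B_{k-1}-B_k,N]Q=O(\varepsilon^k).$$
Finally, $Q^\top NQ=J(A)+O(\varepsilon)$. ∎

### D.2. The Tracker

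**Step 1: Estimate the spin.** Use the notation of Appendix C with $L=1$. Lemma 3 now gives $\operatorname{av}(e_t^2)\lesssim\varepsilon^{2k/(2k+3)}$.

For $0\le\ell\le n+1$ we have $Q(t-\ell)=e^{-\ell\Omega(t)}Q(t)+O(\varepsilon)$. So for small $\varepsilon$ and $\Delta_0$ there are no bad times, and $\mathbf S_t=\mathrm{Ad}_{e^{\Omega(t)}}\mathbf S_{t-1}+O(\varepsilon)$. By (1),
$$W_t\Psi_{t-1}=\mathrm{Ad}_{e^{\Omega(t)}}+O(\varepsilon).$$
The map $\Omega\mapsto\mathrm{Ad}_{e^\Omega}=e^{\mathrm{ad}\Omega}$ has a Lipschitz inverse on $\mathcal K$. Indeed, $\|\mathrm{ad}\Omega\|_{\rm op}\le2<\pi$, so the principal logarithm recovers $\mathrm{ad}\Omega$, which determines $\Omega$ linearly.

Choose $\hat\Omega_t\in\mathcal K$ to minimize $\|\mathrm{Ad}_{e^{\hat\Omega_t}}-\hat W_t\hat\Psi_{t-1}\|$. It is computed before frame $t$, and
$$\|\hat\Omega_t-\Omega(t)\|\lesssim e_t':=e_t+e_{t-1}+\varepsilon .$$

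**Step 2: Change the reference.** Put
$$\mathbf Z_t=(S_t,J(\Omega(t))),\qquad\hat{\mathbf Z}_t=(\mathrm{Ad}_{e^{\hat\Omega_t}}\hat S_{t-1},J(\hat\Omega_t)).$$
Then $\|\hat{\mathbf Z}_t-\mathbf Z_t\|\lesssim e_t'$. The set $J(K)$ is compact and oblique. By Lemma 4, we have $W(\mathbf Z_t)\Psi(\mathbf Z_t)=\mathrm{id}$ at all times, provided $\kappa$ and $\Delta_0$ were chosen small enough.

**Step 3: Demodulate.** By (1),
$$\theta_t:=\Psi(\mathbf Z_t)Y_t=\Psi(D,J(A(t)))G.$$
Lemma 7 lets us apply Lemma 5 with $\zeta=O(\varepsilon)$ and $u=\varepsilon^k$. The estimate $\hat Y_t=W(\hat{\mathbf Z}_t)\hat\theta_t$ then satisfies
$$\operatorname{av}\|\hat Y_t-Y_t\|^2\lesssim\varepsilon^{2k/(2k+3)}+\varepsilon^2+(\nu\varepsilon^k)^{2/3}.$$
The first term absorbs the second. Lemma 2 and the bounded diameter of the orbit finish the proof. ∎

## E. Minimax Lower Bounds

### E.1. The Testing Argument

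Choose an interior point $A_0$ of $K$, a unit matrix $X\in\mathfrak{so}(d)$ and a noise level $s$ in one of three ways.

1. **Visible:** $A_0\ne0$, $X=A_0/\|A_0\|$ and $s=1/m$.
2. **Aligned:** $X$ commutes with $A_0$ and $\Lambda_0$, and $s=\nu$.
3. **Hidden:** $X$ commutes with $\Lambda_0$, and $s=\nu$.

Choices 1 and 3 are available for every $K$, and choice 2 is available in part (b) of each theorem. In choices 2 and 3, $[X,D]=\Delta[X,\Lambda_1]$. So $m\|[X,D]\|^2\lesssim1/s$ in all three.

Fix a smooth function $\beta:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. Take $0<\alpha\le1$, an even integer $H\ge2$ and a small constant $c_0$. Put $a=c_0\alpha$. For bits $\tau_b\in\{0,1\}$, define
$$\psi(t)=a\sum_b\tau_b\,\beta(t/H-b),\qquad Q(t)=e^{t\omega A_0}e^{\psi(t)X},$$
with $\omega=1$ for Theorem 2. Note that $|\psi^{(j)}|\lesssim aH^{-j}$.

**Claim.** *If all these paths lie in the class, $\alpha^2H\lesssim s$ and $c_0$ is small enough, then $\mathcal R_T^*\gtrsim\alpha^2$ for $T\ge2H$.*

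Changing one bit affects one block of $H$ frames. The covariance eigenvalues are bounded above and away from zero, so the Kullback–Leibler divergence between the two laws is
$$\lesssim mHa^2\|[X,D]\|^2\lesssim c_0^2.$$
For small $c_0$, Pinsker's inequality bounds their total variation distance by $\frac12$.

On at least $H/2$ frames of the block, the two values of $\psi$ differ by $a$. Since $\|[X,G]\|\gtrsim1$, equation (2) shows that the targets there are at distance $\gtrsim a$. At each such frame, the two expected squared errors of any estimator sum to $\gtrsim a^2$. Averaging over uniform bits and summing over complete blocks proves the claim.

### E.2. Lower Bounds in Theorem 1

Let $\delta_t=\psi(t+1)-\psi(t)$ and $F(\delta)=\log(e^{\omega A_0}e^{\delta X})$. For $|\delta|\le1$, all rotation angles of this product are at most $2<\pi$. So $F$ is Lipschitz, uniformly in $\omega\le1$. The path has body-frame spin
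$$A_t=e^{-\psi(t)X}F(\delta_t)e^{\psi(t)X}.$$

Suppose $H\ge\sqrt{\alpha/v}$. Then $|\delta_t|\lesssim a/H\le c_0\sqrt v\le c_0\omega$. It follows that $\|A_t-\omega A_0\|\lesssim c_0\omega$, so $A_t\in\omega K$ for small $c_0$. Moreover,
$$\|A_{t+1}-A_t\|\lesssim|\delta_{t+1}-\delta_t|+|\delta_t|\,\|[X,F(\delta_t)]\|\lesssim\frac a{H^2}+\frac{\omega a}H .\tag{7}$$
The last term is absent when $[X,A_0]=0$.

**Choices 1 and 2.** Take $\alpha^2=\Phi(s)$ and $H=2\lceil\sqrt{\alpha/v}\rceil$. By (7), the variation per frame is $\lesssim c_0v$. Also
$$\alpha^2H\le2(\alpha^2+\alpha^{5/2}v^{-1/2})\le4s.$$
The claim gives $\mathcal R_T^*\gtrsim\Phi(1/m)$ for every $K$, and $\mathcal R_T^*\gtrsim\Phi(\nu)$ in case (b).

**Choice 3.** Take
$$\alpha^2=\min\{\Phi(\nu),(\nu v/\omega)^{2/3}\},\qquad H=2\lceil\sqrt{\alpha/v}+\omega\alpha/v\rceil.$$
Again (7) is $\lesssim c_0v$, and
$$\alpha^2H\le2(\alpha^2+\alpha^{5/2}v^{-1/2}+\omega\alpha^3/v)\le6\nu.$$
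The claim gives the second term in (a). ∎

### E.3. Lower Bounds in Theorem 2

In continuous time,
$$\Omega(t)=A_0+\dot\psi\,e^{tA_0}Xe^{-tA_0},\qquad A(t)=e^{-\psi X}A_0e^{\psi X}+\dot\psi X.$$
Thus $A(t)=A_0+O(c_0)$ lies in $K$ for small $c_0$. Recall that $s\gtrsim1$, because $m$ is fixed.

**Choices 1 and 2.** Take $\alpha^2=\Phi_k(s)$ and $H=2\lceil(\alpha/\varepsilon^k)^{1/(k+1)}\rceil$. For $1\le j\le k$, we have $\varepsilon H\ge(\alpha\varepsilon)^{1/(k+1)}\ge(\alpha\varepsilon)^{1/(j+1)}$. Hence
$$\|\Omega^{(j)}\|=|\psi^{(j+1)}|\lesssim aH^{-j-1}\le c_0\varepsilon^j.$$
Also $\alpha^2H\lesssim s$, because $\alpha\le1$ and $\alpha^{2k+3}\le s^{k+1}\varepsilon^k$. The claim gives the first term in (a) and the bound in (b).

**Choice 3.** Take $\alpha^2=\min\{1,(\nu\varepsilon^k)^{2/3}\}$ and $H=2\lceil\alpha/\varepsilon^k\rceil$. For $1\le j\le k$, the product rule gives
$$\|\Omega^{(j)}\|\lesssim a/H\le c_0\varepsilon^k\le c_0\varepsilon^j.$$
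Finally, $\alpha^2H\le2(\alpha^2+\alpha^3/\varepsilon^k)\lesssim\nu$. The claim gives the second term in (a). ∎
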